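\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\def\x{{\bf x}}\def\y{{\bf y}}\def\w{{\bf w}}\def\z{{\bf z}}
\def\g{{\bf g}}\def\h{{\bf h}}\def\s{{\bf s}}
\def\bv{{\bf v}}\def\bu{{\bf u}}\def\bb{{\bf b}}
\def\xt{\tilde{\bf x}}
\def\R{\mathbb{R}}\def\Sph{\mathbb{S}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\underline{\emph{#1}}}\par\smallskip}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A change of variables analysis of SOCP algorithms in noisy compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

A sparse solution of a noisy under-determined linear system is often estimated by a second order cone program (SOCP), which minimizes the $\ell_1$ norm under a bound on the residual. For Gaussian systems and unknown vectors with nonzero entries of equal magnitude, Stojnic \cite{Sto} determined where the error, the optimal value and a Lagrange multiplier concentrate. We give a short self-contained proof of his theorem. One change of variables bounds the density of the optimal primal-dual pair by that of a soft-thresholded Gaussian vector, multiplied by a Poisson probability and a weight of polynomial size. The theorem then follows from the law of large numbers, with exponentially small failure probability. No comparison inequality, minimax theorem or message passing algorithm is used. The argument also covers unequal magnitudes and signed vectors, and it needs no phase transition hypothesis.

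\vspace*{0.2in}\noindent{\bf Index Terms: Noisy linear systems; SOCP; $\ell_1$-optimization; compressed sensing; change of variables.}

\section{Introduction}

A basic problem of compressed sensing is to find a $k$-sparse vector $\xt\in\R^n$ from $A\xt$, where $A$ is an $m\times n$ matrix and $m<n$. We work in the linear regime, in which $m$ and $k$ are proportional to $n$. For Gaussian $A$, the proportions for which $\ell_1$ minimization recovers $\xt$ are known exactly \cite{Don,Sto09}. When the measurements are noisy,
\begin{equation}
\y=A\xt+\bv,\label{eq:model}
\end{equation}
one can only hope to approximate $\xt$. A standard way of doing so is the SOCP
\begin{equation}
\min_{\x}\ \|\x\|_1\qquad\mbox{subject to}\qquad\|\y-A\x\|_2\le r.\label{eq:socp}
\end{equation}
Cand\`es, Romberg and Tao \cite{CRT} bounded its error by a constant multiple of $r$ when $r\ge\|\bv\|_2$ and $k/n$ is small enough.

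Stojnic found the exact error in two stages. In \cite{StoGen} he used Gordon's comparison inequality \cite{Gor} to relate (\ref{eq:socp}) to an auxiliary program that involves only two Gaussian vectors. In \cite{Sto} he solved the auxiliary program, by means of order statistics, for vectors $\xt$ with nonzero entries of equal magnitude. The outcome is Theorem 2 of \cite{Sto}, the main result of that paper and our subject here. We prove it both for the SOCP and for the auxiliary program. (Its printed statement needs a few corrections, which are listed after Theorem \ref{thm:sto}.)

Much more has been written on the closely related LASSO. Bayati and Montanari \cite{BM} obtained its exact risk through approximate message passing, confirming predictions of \cite{DMM}. The shortest earlier route that we know of is the convex Gaussian min-max theorem \cite{TOH}, which grew out of Stojnic's method; see \cite{TPGH,TAH}, and \cite{MM} for exponential bounds. On that route one proves Gordon's inequality, confines the variables to compact sets, and applies the inequality on both sides of a minimax theorem. One then finds the limit of the auxiliary program. Since only optimal values are compared, one must finally show that the value increases when the error is forced away from its predicted size.

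We compute instead with the law of the optimizer itself. The optimality conditions express $(A,\bv)$ through the optimizer and some free variables. The Jacobian of this substitution is a Gram determinant, and its mean is at most a ratio of factorials. After completing a square one obtains Theorem \ref{thm:density}. This one calculation replaces both the comparison and the passage from optimal values to optimizers. What is left, a law of large numbers and the uniqueness of the solution of two scalar equations, is needed on the comparison route as well.

Several of the ingredients have a history. Summing over supports and signs goes back to Donoho's counting of faces \cite{Don}. For a fixed design, Zhou \cite{Zhou} inverted the optimality conditions to get the joint density of the LASSO and its subgradient; see also \cite{ES,TLT}. Our bound is a first moment bound of Kac--Rice type. Such bounds were developed for smooth empirical risks in \cite{MBB,AMS}, where the determinant is handled by asymptotic random matrix theory; \cite{AMS}, which derives sharp results for convex problems, is the closest work in spirit. Our scalar equations are those of \cite{DMM,BM} in other variables. Studying such equations through a convex program in $L^2$ is an idea from \cite{MRSY,CMW,BK}. To our knowledge, Theorem \ref{thm:density} and the proof based on it are new.

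The paper is organized as follows. Section \ref{sec:gen} treats general vectors. The analysis of the SOCP is complete with Theorem \ref{thm:main}, and the rest of that section connects it with the formulation in \cite{Sto}. Section \ref{sec:signed} treats signed vectors, and Section \ref{sec:disc} has some closing comments.

\section{Problem dependent performance of the SOCP -- general $\x$}\label{sec:gen}

We first bound the law of the solution of (\ref{eq:socp}) in fixed dimension. We then let the dimension grow.

\subsection{Basic properties of the SOCP's solution}\label{sec:basic}

Throughout, $\xt$ is deterministic, the entries of $A$ are standard normal, those of $\bv$ are centered normal with variance $\sigma^2>0$, and all these entries are independent. We write $\|\cdot\|$ for the Euclidean norm, $\phi$ for the standard normal density in any dimension, and $\phi_\sigma$ for the $N(0,\sigma^2)$ density. The Poisson probabilities are $\pi_\mu(l)=e^{-\mu}\mu^l/l!$, with $\pi_\mu(l)=0$ for $l<0$. To a vector $\x$ we associate
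\[
\w=\x-\xt,\qquad\tau=\sqrt{\sigma^2+\|\w\|^2},\qquad j=\#\{i:x_i\ne0\}.
\]

Almost surely $A$ has rank $m$, so that (\ref{eq:socp}) is strictly feasible. If $\|\y\|>r$, every solution $\x$ is nonzero, and so its Lagrange multiplier $\nu$ is positive. With $t=1/\nu$ the Karush--Kuhn--Tucker (KKT) conditions are
\begin{equation}
\y-A\x=r\bu,\qquad\|\bu\|=1,\qquad A^T\bu=\bb\in t\,\partial\|\x\|_1.\label{eq:kkt}
\end{equation}
We call $(\x,\bb,t)$ a \emph{KKT triple} if $\x\ne0$, $t>0$ and (\ref{eq:kkt}) holds for some $\bu$.

Given $t$ and any $c>0$, the pair $(\x,\bb)$ is encoded by the single vector $\h=\bb+c\w$. Indeed $c\xt+\h=c\x+\bb$, and therefore
\begin{equation}
c\x=\eta_t(c\xt+\h),\qquad\bb=\h-c\w,\label{eq:soft}
\end{equation}
where $\eta_t(z)={\rm sign}(z)(|z|-t)_+$ acts on each coordinate. (For a suitable $c$, the vector $\xt+\h/c$ is the debiased estimator of \cite{BM,MM}.) Through (\ref{eq:soft}) we regard $\x,\w,\bb,\tau$ and $j$ as functions of $(c,t,\h)$.

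\begin{theorem}[Law of the KKT triples]\label{thm:density}
Let $2\le m<n$, $r>0$ and $\xt\in\R^n$. Let $\chi$ be the length of a standard normal vector in $\R^{m+1}$ that is independent of $(A,\bv)$. Attach to each KKT triple $c=\chi/\tau$ and $\h=\bb+c\w$. For every Borel set $\mathcal B\subset(0,\infty)^2\times\R^n$, the probability that some KKT triple has $(c,t,\h)\in\mathcal B$ is at most
\begin{equation}
\int_{\mathcal B}2jt\tau^2\;\pi_{cr}(m-j)\;\phi_\sigma(r+\bb^T\w-c\sigma^2)\;\phi(\h)\,d\h\,dt\,dc.\label{eq:density}
\end{equation}
\end{theorem}

\begin{proof}
We use the change of variables inequality $\int_{\Psi(E)}f\le\int_E(f\circ\Psi)\,|\det D\Psi|$. It holds for Borel $E$, Borel $f\ge0$ and any $C^1$ map $\Psi$ between spaces of equal dimension, whether injective or not \cite[Section 3.3]{EG}.

\emph{The substitution.} Fix a support $J$ of size $j\ge1$ and signs $\s\in\{\pm1\}^J$. Triples with this support and these signs have $\bb_J=t\s$, so their free coordinates are $(\x_J,\bb_{J^c},t)$. On each of two hemispheres of the unit sphere $\Sph^{m-1}$ choose a smoothly varying $m\times(m-1)$ matrix $O=O(\bu)$ whose columns are an orthonormal basis of $\bu^\perp$. The equalities in (\ref{eq:kkt}) say that, for some $(m-1)\times n$ matrix $M$,
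\begin{equation}
A=\bu\bb^T+OM,\qquad\bv=A\w+r\bu=(r+\bb^T\w)\bu+OM\w.\label{eq:subst}
\end{equation}
This defines a map $\Psi:(\bu,M,\x_J,\bb_{J^c},t)\mapsto(A,\bv)$, and both sides have dimension $mn+m$.

\emph{Its Jacobian.} Write $d\bu=O\omega$ with $\omega\in\R^{m-1}$. Differentiating $\bu^TO=0$ gives $\bu^TdO=-\omega^T$. Hence
\begin{align*}
O^TdA&=dM+(\mbox{terms in }\omega),& O^T(d\bv-(dA)\w)&=r\omega+M_J\,d\x_J,\\
(dA)^T\bu&=d\bb-M^T\omega,&\bu^T(d\bv-(dA)\w)&=t\,\s^Td\x_J.
\end{align*}
The left sides come from $(dA,d\bv)$ by a linear map that preserves volume. Each coordinate of $dM$ and of $d\bb_{J^c}$ occurs in only one equation, with coefficient one, so these variables and equations can be deleted. The matrix that remains acts on $(\omega,d\x_J,dt)$, and
\begin{equation}
|\det D\Psi|=\left|\det\begin{pmatrix}rI_{m-1}&M_J&0\\-M_J^T&0&\s\\0&t\s^T&0\end{pmatrix}\right|
=jt\,r^{m-j}\det(M_0^TM_0).\label{eq:jac}
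\end{equation}
Here $M_0$ is the $(m-1)\times(j-1)$ matrix of $M_J$ restricted to $\s^\perp$. For the last equality, take an orthonormal basis of $\R^J$ that ends with $\s/\sqrt j$, expand along the last row and the last column, and take the Schur complement of $rI_{m-1}$. The Jacobian vanishes when $j>m$, so we may assume $j\le m$.

\emph{Integrating out $M$ and $\bu$.} By (\ref{eq:subst}), the density of $(A,\bv)$ equals
\[
\phi(\bb)\,\phi_\sigma(r+\bb^T\w)\prod_{l=1}^{m-1}\phi(M^{(l)})\,\phi_\sigma(M^{(l)}\w),
\]
where the $M^{(l)}$ are the rows of $M$. Each factor of the product is $(2\pi\tau^2)^{-1/2}$ times a centered normal density with covariance $(I+\w\w^T/\sigma^2)^{-1}\preceq I$. Under these normal densities the rows of $M_0$ are independent with a covariance $\Sigma\preceq I$. A square standard normal matrix of order $j-1$ has mean squared determinant $(j-1)!$, so the Cauchy--Binet formula gives
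\[
E\det(M_0^TM_0)=\binom{m-1}{j-1}(j-1)!\,\det\Sigma\le\frac{(m-1)!}{(m-j)!}.
\]
Thus the probability that there is a KKT triple with $(\x_J,\bb_{J^c},t)$ in a given set is at most the integral over that set of
\begin{equation}
|\Sph^{m-1}|\,(2\pi\tau^2)^{-\frac{m-1}2}\,\frac{(m-1)!}{(m-j)!}\;jt\,r^{m-j}\,\phi(\bb)\,\phi_\sigma(r+\bb^T\w).\label{eq:pre}
\end{equation}

\emph{Completing the square.} Apply this bound for fixed $\chi$, integrate over $\chi$, and substitute $\chi=c\tau$. This multiplies (\ref{eq:pre}) by $|\Sph^m|(2\pi)^{-\frac{m+1}2}\tau^{m+1}c^me^{-c^2\tau^2/2}\,dc$. We have $|\Sph^{m-1}||\Sph^m|=2(2\pi)^m/(m-1)!$ and
\[
\|\bb\|^2+\frac{(r+\bb^T\w)^2}{\sigma^2}+c^2\tau^2=\|\bb+c\w\|^2+\frac{(r+\bb^T\w-c\sigma^2)^2}{\sigma^2}+2cr.
\]
The product is therefore $c^j$ times the integrand of (\ref{eq:density}). For fixed $(c,t)$ we have $c^j\,d\x_J\,d\bb_{J^c}=d\h$, and by (\ref{eq:soft}) different pairs $(J,\s)$ give disjoint sets of vectors $\h$. Summing over $(J,\s)$ finishes the proof.
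\end{proof}

\subsection{Problem dependent properties of the solution}\label{sec:dep}

Now let $n\to\infty$ with $\sigma$ fixed, $m/n\to\alpha\in(0,1)$ and $r/\sqrt n\to r_0\in(0,\infty)$. We assume that the numbers $X_i=\sqrt n\,\tilde x_i$ are bounded by a constant, and that their empirical law converges to the law of a random variable $X$. An event holds \emph{with overwhelming probability} if it fails with probability at most $e^{-\kappa n}$, for some $\kappa>0$ and all large $n$. A quantity \emph{concentrates at} a number if, for each $\epsilon>0$, it is within $\epsilon$ of that number with overwhelming probability.

We need only the following case of Bernstein's inequality \cite[Theorem 2.8.1]{Ver}. Let $Z_1,\dots,Z_n$ be independent standard normals and $|f_i(z)|\le C(1+z^2)$. Then $\frac1n\sum_if_i(Z_i)$ is within $\delta$ of its mean except with probability $2e^{-\kappa n}$, where $\kappa=\kappa(C,\delta)>0$. For example, $\|\y\|^2/n$ concentrates at $\alpha(\sigma^2+EX^2)$. So the condition
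\begin{equation}
r_0^2<\alpha(\sigma^2+EX^2)\label{eq:nontriv}
\end{equation}
ensures that $\x=0$ is infeasible with overwhelming probability.

The limits can already be read from Theorem \ref{thm:density}. The vector $\h$ behaves like a standard normal vector, $c^2\tau^2=\chi^2$ is close to $m$, and the Poisson factor forces $cr+j$ to be close to $m$. We make this precise in two parts.

\step{1) Two scalar equations}

Let $Z$ be a standard normal independent of $X$. For $\gamma\ge0$ and $0\le t\le\infty$ put
\[
U=\eta_t(\gamma X+Z)-\gamma X,\qquad p=P(\gamma X+U\ne0).
\]
Then $|U|\le|Z|+\gamma|X|$, and integration by parts gives $E[ZU]=p$. The equations are
\begin{equation}
\sigma^2\gamma^2+EU^2=\alpha,\qquad r_0\gamma+p=\alpha.\label{eq:scalar}
\end{equation}

\emph{There is at most one solution in $(0,\infty)^2$, and there is none unless (\ref{eq:nontriv}) holds.} Take such a solution and let $W=U/\gamma$. The function
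\[
\Gamma(W')=\sqrt{\alpha(\sigma^2+EW'^2)}-E[ZW']
\]
is strictly convex on $L^2$. By (\ref{eq:scalar}), its value at $W$ is $(\alpha-p)/\gamma=r_0$ and its gradient there is $U-Z$. Also $Z-U\in t\,\partial|X+W|$. So every $W'\ne W$ with $\Gamma(W')\le r_0$ satisfies
\begin{equation}
0<E[(Z-U)(W'-W)]\le t\,(E|X+W'|-E|X+W|).\label{eq:unique}
\end{equation}
Hence $W$ is the unique minimizer of $E|X+W'|$ over $\{\Gamma\le r_0\}$. It determines $\gamma$ through the first equation. The second equation then determines $t$, because $p$ is strictly decreasing in $t$. Finally $E|X+W|>0$, so $\Gamma(-X)>r_0$, which is (\ref{eq:nontriv}).

\emph{Under (\ref{eq:nontriv}) there is no solution on the boundary.} If $t=0$, then $p=1>\alpha$. If $t=\infty$, then $U=-\gamma X$ and $p=0$, and the equations give equality in (\ref{eq:nontriv}). If $\gamma=0<t<\infty$, they give $p=EU^2$, whereas $p-EU^2=E[(Z-U)U]=tE|U|>0$.

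\step{2) Every KKT triple nearly solves the equations}

Fix $0<\delta<\min(\alpha,1-\alpha)$. Put $\gamma=c/\sqrt n$ and $U_i=\eta_t(\gamma X_i+h_i)-\gamma X_i$, so that $U_i=cw_i$ by (\ref{eq:soft}). Call $(c,t,\h)$ \emph{typical} if the four averages
\begin{equation}
\frac1n\sum_iU_i^2,\qquad\frac1n\sum_i|\gamma X_i+U_i|,\qquad\frac1n\sum_ih_iU_i,\qquad\frac jn\label{eq:avg}
\end{equation}
are within $\delta$ of $EU^2$, $E|\gamma X+U|$, $p$ and $p$, respectively. Let $(\gamma,t)$ be a fixed point of the compact set $\mathcal K=[0,1/\sigma]\times[0,\infty]$, and let $\h$ have density $\phi$. By dominated convergence the mean of each summand is jointly continuous in $(X_i,\gamma,t)$. So the four target values are continuous on $\mathcal K$, and the means of the averages converge to them uniformly. By Bernstein's inequality the atypical $\h$ have exponentially small Gaussian measure, with one bound for all points of $\mathcal K$.

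Next we confine $(c,t)$ to a region of polynomial size. With overwhelming probability $|\chi^2/n-\alpha|\le\delta$, $\|\y\|\le n$, and the Frobenius norm of $A$ is at most $n$. Every KKT triple then has $t\le\|\bb\|\le n$ and $t\|\x\|_1=\bu^TA\x\le\|\y\|\le n$. Since $\tau\le\sigma+\|\xt\|+\|\x\|_1$, we get $t/c=t\tau/\chi=O(\sqrt n)$. So for large $n$ the point $(c,t,\h)$ lies in
\[
\mathcal D=\{\,|c^2\tau^2/n-\alpha|\le\delta,\ \ t\le nc\,\}.
\]
On $\mathcal D$ we have $\gamma\le1/\sigma$ and $2jt\tau^2\le2n^2t/c^2$, and
\begin{equation}
\int_0^{\sqrt n/\sigma}\!\!\int_0^{nc}\frac{2n^2t}{c^2}\,dt\,dc=\frac{n^{9/2}}\sigma.\label{eq:poly}
\end{equation}

We now apply Theorem \ref{thm:density} to two sets, using (\ref{eq:poly}), $\pi_\mu\le1$ and $\phi_\sigma\le1/\sigma$. The first is the atypical part of $\mathcal D$, where the integral over $\h$ is exponentially small. The second is the part of $\mathcal D$ with $|cr+j-m|>\delta n$. There the Poisson factor is exponentially small, because $cr=O(n)$ and
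\[
\pi_\mu(l)\le e^{-(l\log(l/\mu)-l+\mu)}\le e^{-(l-\mu)^2/(2\max(l,\mu))}\qquad(l\ge0).
\]
So with overwhelming probability every KKT triple is typical and satisfies
\begin{equation}
\Big|\sigma^2\gamma^2+\frac1n\sum_iU_i^2-\alpha\Big|\le\delta,\qquad\Big|\frac r{\sqrt n}\,\gamma+\frac jn-\frac mn\Big|\le\delta.\label{eq:near}
\end{equation}
In particular its $(\gamma,t)$ lies in $\mathcal K$ and solves both equations (\ref{eq:scalar}) to within $3\delta$.

The two parts give the following theorem.

\begin{theorem}[Performance of the SOCP]\label{thm:main}
In the setting of this subsection, (\ref{eq:scalar}) has a solution $(\gamma_*,t_*)\in(0,\infty)^2$ if and only if (\ref{eq:nontriv}) holds, and this solution is unique. In that case, simultaneously for all solutions $\x$ of (\ref{eq:socp}), the multiplier $\nu$, the error $\|\x-\xt\|$ and the value $(\|\x\|_1-\|\xt\|_1)/\sqrt n$ concentrate at
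\begin{equation}
\frac1{t_*},\qquad\sqrt{\frac\alpha{\gamma_*^2}-\sigma^2},\qquad\frac{E|\eta_{t_*}(\gamma_*X+Z)|}{\gamma_*}-E|X|,\label{eq:limits}
\end{equation}
respectively. The fraction of nonzero entries of $\x$ concentrates at $\alpha-r_0\gamma_*$.
\end{theorem}

\begin{proof}
Uniqueness and the necessity of (\ref{eq:nontriv}) were shown in part 1). Under (\ref{eq:nontriv}), with overwhelming probability (\ref{eq:socp}) has solutions and each gives a KKT triple. By part 2), the equations (\ref{eq:scalar}) can therefore be solved in $\mathcal K$ to any accuracy. By compactness they have an exact solution $(\gamma_*,t_*)$. By part 1) it lies in $(0,\infty)^2$ and is the only one in $\mathcal K$. By compactness again, the points that solve (\ref{eq:scalar}) to within $3\delta$ approach $(\gamma_*,t_*)$ as $\delta\to0$. Thus $(\gamma,t)$ concentrates at $(\gamma_*,t_*)$, and the averages (\ref{eq:avg}) concentrate at their target values there. It remains to note that
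\[
\nu=\frac1t,\qquad\|\w\|^2=\frac1{\gamma^2n}\sum_iU_i^2,\qquad\frac{\|\x\|_1}{\sqrt n}=\frac1{\gamma n}\sum_i|\gamma X_i+U_i|.\qedhere
\]
\end{proof}

\subsubsection{The auxiliary program}\label{sec:aux}

Our proof had no use for the auxiliary program. However, Theorem 2 of \cite{Sto} is phrased in terms of it, so we check that it has the same limits. Let $\g\in\R^m$ and $\h\in\R^n$ be independent standard normal vectors. The program is
\begin{equation}
\xi=\max_{\nu\ge0,\ \|\z\|_\infty\le1}\ \sigma\sqrt{\nu^2\|\g\|^2-\|\nu\h-\z\|^2}+\z^T\xt-\|\xt\|_1-\nu r,\label{eq:aux}
\end{equation}
where the radicand must be nonnegative. This is \cite[(10)]{Sto}, where $\xt\ge0$, after putting $z_i=1-\lambda_i$ and changing the sign of $\h$; the version \cite[(16)]{Sto} has its coordinates sorted. At a maximizer one sets $\nu_{dep}=\nu$ and $\|\w_{dep}\|=\sigma\|\nu\h-\z\|/\sqrt{\nu^2\|\g\|^2-\|\nu\h-\z\|^2}$.

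Assume (\ref{eq:nontriv}), and consider minimizing $\|\x\|_1$ subject to $\|\g\|\tau-\h^T\w\le r$. With overwhelming probability $|\|\g\|^2/n-\alpha|\le\delta$, $\|\g\|<\|\h\|\le2\sqrt n$, and $\x=0$ is infeasible. Then a large multiple of $\h$ is a strictly feasible $\w$, and there is a minimizer $\x\ne0$. Put $c=\|\g\|/\tau$. For any admissible $(\nu,\z)$, the Cauchy--Schwarz inequality gives the second step in
\begin{equation}
\|\x\|_1\ge\z^T\x+\nu(\|\g\|\tau-\h^T\w-r)\ge\sigma\sqrt{\nu^2\|\g\|^2-\|\nu\h-\z\|^2}+\z^T\xt-\nu r.\label{eq:chain}
\end{equation}
Equality holds throughout exactly when $\z=\nu(\h-c\w)\in\partial\|\x\|_1$ and the constraint is tight. These are the KKT conditions at $\x$. Some pair satisfies them, and hence every maximizer of (\ref{eq:aux}) does. It follows that $\nu>0$, $\xi=\|\x\|_1-\|\xt\|_1$ and $\|\w_{dep}\|=\|\w\|$. Moreover (\ref{eq:soft}) holds with $t=1/\nu$ and $\bb=t\z$, and
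\begin{equation}
c^2\sigma^2+\sum_iU_i^2=\|\g\|^2=cr+\sum_ih_iU_i.\label{eq:auxeq}
\end{equation}

Here $(\gamma,t)$ depends on $\h$, but $\gamma\le1/\sigma$ and $t\le\|\h\|+\|\g\|\le3\sqrt n$. Rounding $\gamma$ and $t$ down to multiples of $1/n$ changes each $U_i$, and so the first three averages in (\ref{eq:avg}), by $O(1/n)$. A union bound over the $O(n^3)$ rounded pairs shows that, with overwhelming probability, these averages are within $2\delta$ of their targets. By (\ref{eq:auxeq}), $(\gamma,t)$ then solves (\ref{eq:scalar}) to within $4\delta$. As in the proof of Theorem \ref{thm:main}, $\nu_{dep}$, $\|\w_{dep}\|$ and $\xi/\sqrt n$ concentrate at the three numbers (\ref{eq:limits}).

\subsubsection{Theoretical predictions for equal magnitudes}\label{sec:equal}

It remains to translate notation. Let $\xt$ have $k$ entries equal to $x_{mag}\ge0$ and the others zero, with $k/n\to\beta\in(0,1)$ and $\sqrt n\,x_{mag}\to a<\infty$. Other signs reduce to this case by flipping columns of $A$. Then $X$ equals $a$ with probability $\beta$ and $0$ otherwise. With $\Phi$ the standard normal distribution function, \cite{Sto} uses the following functions of three unknowns $\theta_1,\theta_2,\theta_3$:
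\begin{gather*}
F=\Phi^{-1}\Big(\frac12+\frac{1-\theta_1}{2(1-\beta)}\Big),\qquad G=\Phi^{-1}\Big(\frac{1-\theta_2}\beta\Big),\qquad H=\Phi^{-1}\Big(1-\frac{\theta_3}\beta\Big),\\
\Theta=\theta_1+\theta_2+\theta_3-1,\qquad V=\sigma^2+(1-\theta_2-\theta_3)a^2,\qquad R=r_0+a\beta(\phi(G)-\phi(H)),\\
S=2(1-\beta)\phi(F)+\beta\phi(G)+\beta\phi(H),\qquad D=\Theta+2(1-\beta)F\phi(F)+\beta G\phi(G)+\beta H\phi(H).
\end{gather*}
Put
\[
Q(\nu)=(\alpha-D)\nu^2+2S\nu-\Theta,\qquad T(\nu)=\frac V{R^2}\big((\alpha-D)\nu+S\big)^2-Q(\nu).
\]
The function $N$ of \cite{Sto} is the root of $T$ given by the quadratic formula with the minus sign. Equivalently, it is the root at which $T'\le0$, a description that remains valid if the leading coefficient vanishes. Stojnic's equations, in which $N>0$, are
\begin{equation}
NF=1,\qquad NG+a\sqrt{Q(N)/V}=1,\qquad NH-a\sqrt{Q(N)/V}=1.\label{eq:sto}
\end{equation}

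\begin{theorem}[{Stojnic \cite[Theorem 2]{Sto}}]\label{thm:sto}
The system (\ref{eq:sto}) has a solution if and only if $r_0^2<\alpha(\sigma^2+\beta a^2)$, and this solution is unique. In that case $\nu_{dep}$, $\|\w_{dep}\|$ and $\xi/\sqrt n$ concentrate at
\begin{equation}
N,\qquad\sqrt{\frac{\alpha N^2V}{Q(N)}-\sigma^2},\qquad\sqrt{VQ(N)}-NR-a(1-\theta_2+\theta_3),\label{eq:stolimits}
\end{equation}
evaluated at the solution. So do $\nu$, $\|\x-\xt\|$ and $(\|\x\|_1-\|\xt\|_1)/\sqrt n$ for the SOCP (\ref{eq:socp}).
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} and Section \ref{sec:aux}, we only have to identify (\ref{eq:sto}) with (\ref{eq:scalar}) and (\ref{eq:stolimits}) with (\ref{eq:limits}). Every solution of (\ref{eq:sto}) has the form
\[
(F,G,H)=(t,\ t-a\gamma,\ t+a\gamma),\qquad t>0,\ \gamma\ge0,
\]
with $t=1/N$ and $\gamma=t\sqrt{Q(N)/V}$. Consider any $(\theta_1,\theta_2,\theta_3)$ of this form. Since $|G|\le H$, we have $R>0$. Let $\mathcal A=\{\gamma X+U\ne0\}$ and $\varepsilon={\rm sign}(\gamma X+Z)$. Integrating over Gaussian tails gives
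\[
\Theta=p,\qquad S=E[\varepsilon Z;\mathcal A],\qquad D=E[Z^2;\mathcal A],\qquad V=\sigma^2+E[X^2;\mathcal A^c].
\]
Now $U=Z-t\varepsilon$ on $\mathcal A$ and $U=-\gamma X$ off $\mathcal A$, and the definitions give $D-tS=p+\gamma(r_0-R)$. So with $L=\alpha-D+tS$ the equations (\ref{eq:scalar}) read
\begin{equation}
\gamma^2V=t^2Q(1/t),\qquad\gamma R=L.\label{eq:dict}
\end{equation}
On the other hand, (\ref{eq:sto}) amounts to the first of these equations together with $T(1/t)=0$ and $T'(1/t)\le0$. Given the first equation, $T(1/t)=0$ means $L^2=\gamma^2R^2$, and then
\[
\gamma^2\big(R^2-V(\alpha-D)\big)=t^2\big((S-tp)^2+p\gamma^2V\big).
\]
The right side is positive, because $S-tp=E|U|>0$ if $\gamma=0$. Hence $\gamma>0$, and
\[
T'(1/t)=\frac{2L}t\Big(\frac{V(\alpha-D)}{R^2}-1\Big)
\]
has the sign of $-L$. The choice of root thus selects $L=\gamma R$, and the two systems are equivalent.

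The first two limits agree by (\ref{eq:dict}). The third number in (\ref{eq:limits}) is $(S-tp)/\gamma+E[\varepsilon X;\mathcal A]-a\beta$. Subtracting the equations (\ref{eq:dict}) gives $(S-tp)/\gamma=(\gamma V-R)/t=\sqrt{VQ(N)}-NR$. Finally, $E[\varepsilon X;\mathcal A]=a(\beta-1+\theta_2-\theta_3)$.
\end{proof}

\noindent{\bf Remark 1:} In \cite{Sto} the pair $(\alpha,\beta)$ is assumed to lie below the $\ell_1$ phase transition curve. We did not need this. The concentrating points are denoted there by the symbol $E$. They cannot be literal means, since $\xi=\infty$ with small positive probability.

\smallskip
\noindent{\bf Remark 2:} We have corrected three misprints in the statement of \cite[Theorem 2]{Sto}, each time following the derivation given there. The scaled magnitude is $\lim\sqrt n\,x_{mag}$, the $\alpha^2$ in the equations is $\alpha$, and the $1-\theta_3$ in $D$ is $\beta-\theta_3$. A fourth correction concerns the limit of $\xi/\sqrt n$, which is printed as $\sigma^2\sqrt{Q(N)/V}-Nr_0$. That expression leaves out the term $\z^T\xt-\|\xt\|_1$ of (\ref{eq:aux}), whose contribution $-E[X(1-(Z-U)/t)]$ is negative when $a>0$. The value in (\ref{eq:stolimits}) agrees with \cite[(25)]{Sto}.

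\section{Problem dependent performance of the SOCP -- signed $\x$}\label{sec:signed}

Suppose now that $\xt\ge0$ and that the constraint $\x\ge0$ is added to (\ref{eq:socp}). The corresponding auxiliary program is (\ref{eq:aux}) with $z_i\le1$ in place of $|z_i|\le1$. We describe what changes in the argument.

\subsection{Basic properties of the SOCP's solution}

Read $\partial\|\x\|_1$ as the set of vectors with all entries at most $1$ and with entries equal to $1$ on the support of $\x$. Put $\eta_t(z)=(z-t)_+$. Then (\ref{eq:soft}) holds, and so does Theorem \ref{thm:density} with the same proof, in which now only $\s=(1,\dots,1)$ occurs.

Strict feasibility is no longer automatic. Given $A$, the points at distance exactly $r$ from the cone $A\R_+^n$ form the boundary of a convex set, which has measure zero. So almost surely the signed SOCP is either infeasible or strictly feasible. In the latter case, if $\|\y\|>r$, its solutions give KKT triples.

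Similarly, $\inf_{\x\ge0}(\|\g\|\tau-\h^T\w)$ is strictly increasing in $\|\g\|$ wherever it is finite, so almost surely it differs from $r$. If it is smaller than $r$, we have the strict feasibility used in Section \ref{sec:aux}. If it is larger, then $\xi=\infty$. To see this, minimize $\|\x\|_1+\nu(\|\g\|\tau-\h^T\w-r)$ over $\x\ge0$. At the minimizer $\z=\nu(\h-c\w)$ lies in $\partial\|\x\|_1$, so the right side of (\ref{eq:chain}) equals the minimum, which tends to infinity with $\nu$.

\subsection{Problem dependent properties of the solution}

Define $U$ and $p$ with the new $\eta_t$, and suppose that (\ref{eq:scalar}) has a solution $(\gamma_*,t_*)\in(0,\infty)^2$. Inequality (\ref{eq:unique}), for competitors with $X+W'\ge0$, holds at every solution with $\gamma>0$ and $0\le t<\infty$. As before, it shows that all these solutions coincide and that (\ref{eq:nontriv}) holds. The cases $t=\infty$ and $\gamma=0<t$ are excluded as before. Only the origin is left, and it does solve (\ref{eq:scalar}) when $\alpha=1/2$.

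The factor $\phi_\sigma$ in (\ref{eq:density}) keeps the KKT triples away from the origin. It is exponentially small where $r+\bb^T\w-c\sigma^2>r/2$. Also $\bb^T\w=t\|\x\|_1-\bb^T\xt\ge-t\|\xt\|_1$. So by Theorem \ref{thm:density} and (\ref{eq:poly}), with overwhelming probability every KKT triple satisfies
\begin{equation}
r/2\le c\sigma^2+t\|\xt\|_1.\label{eq:origin}
\end{equation}
For the auxiliary program, (\ref{eq:auxeq}) gives $r+\bb^T\w=c\sigma^2$, so (\ref{eq:origin}) holds there too. After division by $\sqrt n$, it places $(\gamma,t)$ outside a fixed neighborhood of the origin.

\begin{theorem}[Performance of the SOCP; signed $\x$]\label{thm:signed}
Assume the setting of Section \ref{sec:dep} with $\xt\ge0$ and $\eta_t(z)=(z-t)_+$. Suppose that (\ref{eq:scalar}) has a solution $(\gamma_*,t_*)\in(0,\infty)^2$. Then this solution is unique. If the signed SOCP is feasible with overwhelming probability, its multiplier, error and value $(\|\x\|_1-\|\xt\|_1)/\sqrt n$ concentrate at (\ref{eq:limits}). If the signed auxiliary program is bounded with overwhelming probability, so do its $\nu_{dep}$, $\|\w_{dep}\|$ and $\xi/\sqrt n$.
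\end{theorem}

\begin{proof}
Remove a small open neighborhood of the origin from $\mathcal K$. The remaining compact set contains exactly one solution of (\ref{eq:scalar}), and by (\ref{eq:origin}) it contains $(\gamma,t)$ with overwhelming probability. Part 2) of Section \ref{sec:dep}, the proof of Theorem \ref{thm:main} and Section \ref{sec:aux} now apply as written.
\end{proof}

For equal magnitudes this is Theorem 4 of \cite{Sto}, which also assumes feasibility, boundedness and the existence of a solution. To obtain its notation from Section \ref{sec:equal}, take $F=\Phi^{-1}((1-\theta_1)/(1-\beta))$ and replace $2(1-\beta)$ by $1-\beta$ in $S$ and $D$. Then delete the last equation of (\ref{eq:sto}) and all terms in $\theta_3$ or $H$. The proof of Theorem \ref{thm:sto} is unchanged, with $R\ge r_0$ now evident. The corrections to the scaled magnitude and to the limit of $\xi/\sqrt n$ apply here as well.

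\section{Discussion}\label{sec:disc}

We obtained the problem dependent performance of the SOCP from a bound on the density of its KKT triples that holds in every dimension. The bound also explains the form of the answer. Soft thresholding comes from completing a square, the first scalar equation from the length of a Gaussian vector, and the second from the peak of a Poisson distribution. The size of the support, although discontinuous in $\x$, is handled in the same way as the error.

The calculation relies on the Gaussian law of $(A,\bv)$, the Euclidean constraint and the flat faces of the $\ell_1$ ball. A curved regularizer would add its Hessian to the central block of (\ref{eq:jac}), and the mean determinant would in general be less explicit. Comparison inequalities therefore remain the more general tool. We have not treated the feasibility threshold of the signed program, which is a separate result \cite[Theorem 5]{Sto}.

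\end{document}
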